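# Deep Networks Fit Separable Data in $\mathrm{poly}(d)\log(1/\gamma)$ Steps of Normalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for gradient descent on separable data, for linear models and for two-layer networks, require a number of steps polynomial in the inverse margin $1/\gamma$. This number can be exponential in the size of the input. We show that depth removes this barrier. Consider a deep linear network of width $d$, initialized at the identity and trained layer by layer with normalized gradient descent on the exponential or logistic loss. With step-sizes drawn before training, it reaches any prescribed loss on every linearly separable dataset in $\mathrm{poly}(d)\log(1/\gamma)$ steps, with high probability. Gradient training of this network therefore solves linear feasibility problems in polynomially many steps, and it learns every Boolean halfspace under every distribution. Without hidden layers, every step-size schedule needs $2^{\Omega(d)}$ steps on some dataset that the deep network fits in $\mathrm{poly}(d)$ steps.

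## 1 Introduction

### 1.1 Motivation

How fast can gradient descent (GD) fit separable data? Taheri and Thrampoulidis (2023) proved that normalized GD drives the training loss of a two-layer network to zero geometrically, and proposed deep networks as the next case to study. On linearly separable data with margin $\gamma$, their bound needs $\mathrm{poly}(1/\gamma)$ steps to halve the loss. Later work settled the dependence on the accuracy: with large step-sizes, $1/\gamma^2$ steps reach any prescribed loss (Zhang et al. 2025).

The dependence on the margin remains. The bound $1/\gamma^2$ is that of the perceptron (Novikoff 1962), so these results show no advantage of a network over a linear model. They also do not give a polynomial algorithm, because $\gamma$ can be exponentially small even for inputs in $\{\pm1\}^d$. Whitening the inputs is no remedy: adding $2d$ easy points makes the covariance well conditioned without increasing the margin.

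We ask whether training hidden layers can replace $\mathrm{poly}(1/\gamma)$ by $\log(1/\gamma)$ on all separable datasets. The answer is yes, even when the hidden layers are linear and add no expressive power.

### 1.2 Contributions

In Section 2.1 we prove that layer-wise normalized GD on a deep linear network fits every separable dataset of radius $R$ in $\mathrm{poly}(d)\log(2R/\gamma)$ steps. The algorithm takes only gradient steps on the training loss. It uses no momentum, line search, re-initialization or preprocessing.

Section 2.2 explains the mechanism. Training a layer reduces its determinant and almost preserves the length of every separator. The network thereby acts like an ellipsoid method.

Sections 2.3 and 2.4 give consequences for the test error, for margin maximization and for nonlinear activations. In Section 2.5 we prove an exponential lower bound for the model without hidden layers.

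### 1.3 Prior Works

Normalized GD on linear classifiers was analyzed by Nacson et al. (2019) and Ji and Telgarsky (2021). Zhang et al. (2025) obtained the $1/\gamma^2$ bound, extended it to two-layer networks, and showed that it is optimal when the sample size and dimension are unrestricted. Momentum gives $\widetilde O(1/\gamma)$ (Ji, Srebro and Telgarsky 2021). Recent refinements treat increasing schedules, planar data and multiclass problems (Kale et al. 2026; Crawshaw and Liu 2026; Musat and Boumal 2026).

Arora, Cohen and Hazan (2018) proposed that linear layers accelerate training by preconditioning; see also Watanabe, Karakida and Teramae (2026). For classification, the closest result is due to Tyurin (2026). On a dataset of two points, a perceptron derived from a two-layer model improves the dependence on the dimension from $d$ to about $\sqrt d$, and the dependence on the margin stays polynomial. Abbe and Sandon (2020) showed that stochastic GD can emulate any efficient learner, using a network that encodes the learner as a circuit. To our knowledge, no bound of the form $\mathrm{poly}(d)\log(1/\gamma)$ was known for gradient training of a standard architecture.

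Such bounds are classical for dedicated algorithms. Examples are the ellipsoid method (Khachiyan 1979) and the rescaled perceptrons of Betke (2004), Dunagan and Vempala (2008), and Peña and Soheili (2016). We borrow their idea of measuring progress by volume. Those algorithms apply a purpose-built linear map, whereas here the map is whatever backpropagation produces. We also use the conservation law between adjacent layers (Arora, Cohen and Hazan 2018; Du, Hu and Lee 2018) and the elliptical potential argument (Abbasi-Yadkori, Pál and Szepesvári 2011). Layer-wise training goes back at least to Bengio et al. (2007).

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The symbol $O(x)$ denotes a scalar, vector or matrix of norm at most a universal constant times $x$. In our bounds, $\widetilde O$ also hides powers of $\log(2d)$. The universal constant $C_0$ below is taken sufficiently large, and no constant hidden in the lemmas depends on it.

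### 1.4 Problem Setup

We are given samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and we put $z_i=y_ix_i$.

**Assumption 1 (Separable data).** For all $i$, $\|z_i\|\le R$ and $\langle w^\star,z_i\rangle\ge\gamma>0$, where $w^\star$ is a unit vector.

The network has hidden layers $W_1,\dots,W_L\in\mathbb R^{d\times d}$ and output layer $a\in\mathbb R^d$. Its output and training loss are
$$
\Phi(\theta,x)=\langle a,W_L\cdots W_1x\rangle,\qquad F(\theta)=\frac1n\sum_{i=1}^nf\big(y_i\Phi(\theta,x_i)\big),
$$
where $f(t)=e^{-t}$ or $f(t)=\log(1+e^{-t})$. We write $F(\theta)=\bar F(w)$, where $w=(W_L\cdots W_1)^\top a$. Training starts from $W_k=I$ and $a=0$.

**Normalized GD.** At step $t$, all gradients are divided by the norm of the output-layer gradient:
$$
a\leftarrow a-\eta_t\frac{\nabla_aF}{\|\nabla_aF\|},\qquad W_k\leftarrow W_k-\eta_{t,k}\frac{\nabla_{W_k}F}{\|\nabla_aF\|}.\tag{1}
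$$
For $L=0$ this is the usual normalized GD on a linear model. We stop as soon as $F\le\varepsilon$.

## 2 Main Results

The schedule uses the parameters
$$
M=\lceil C_0d\log(2d)\rceil,\qquad\lambda=M^{-3},\qquad\delta=M^{-7},\qquad N=M^9 .
$$

**Definition 1 (Layer-wise schedule).** Fix $\rho>0$ and let $\rho_k=\rho\delta^{-k}$. Draw $J_1,\dots,J_L$ independently and uniformly from $\{0,\dots,N-1\}$. For $k=1,\dots,L$, stage $k$ consists of

1. one *long step*, with $\eta_t=\rho_k$;
2. $J_k$ *short steps*, with $\eta_t=\delta\rho_k$ and $\eta_{t,k}=\lambda\delta/\rho_k$.

All other step-sizes are zero.

### 2.1 Convergence Analysis of Training Loss

**Theorem 1 (Convergence of training loss).** There are universal constants $C_0,c>0$ with the following property. Let Assumption 1 hold, let $\varepsilon\in(0,1]$, and suppose that
$$
\rho\ge\frac{n+\log(2/\varepsilon)}{\gamma},\qquad L\ge C_0\,d^2M^6\log\frac{2R}{\gamma}.
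$$
Then, with probability at least $1-\exp(-cL/d^2)$ over the schedule, normalized GD reaches $F\le\varepsilon$ within $LN$ steps. In particular, depth $\widetilde O(d^8)\log(2R/\gamma)$ and
$$
\widetilde O(d^{17})\,\log(2R/\gamma)
$$
steps suffice.

**Remark 1.** The proof is in Appendix A. As in Zhang et al. (2025), the number of steps does not depend on $n$ or $\varepsilon$, and the loss need not decrease monotonically. For integer data with $b$-bit entries, Cramer's rule gives $\log(R/\gamma)=O(d(b+\log d))$. Hence (1) solves every feasible system of strict homogeneous linear inequalities in polynomially many steps.

**Remark 2.** The exponent $17$ is not optimized, and the schedule is not meant for practical use. The analysis assumes exact arithmetic. It also relies on training one hidden layer at a time, and we make no claim about a single step-size shared by all layers.

### 2.2 One Stage as a Two-Layer Network

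This section states the lemmas behind Theorem 1, under its hypotheses. Their proofs are in Appendix B. We put $\omega=N\delta^2$ and record that
$$
N\delta=M^2,\qquad\lambda N\delta=1/M,\qquad\delta\le\lambda^2\le\omega=\lambda/M^2 .
$$
Let $\mathcal C=\{w:\langle w,z_i\rangle\ge0\text{ for all }i\}$ and $B=n+\log(2/\varepsilon)$. The first lemma contains all that we use about the loss.

**Lemma 2 (Consistency of the gradients).** There is a positively homogeneous function $H:\mathbb R^d\to[0,\infty)$ that vanishes on $\mathcal C$ and has the following property. If $\bar F(w)>\varepsilon$, then $-\nabla\bar F(w)$ is a positive multiple of a vector $q(w)=\sum_ip_iz_i$ with $p_i\ge0$ and $\sum_ip_i\ge1$, and
$$
H(w')\le H(w)\quad\Longrightarrow\quad\langle q(w),w'-w\rangle\ge-B .
$$

Fix $J_1,\dots,J_{k-1}$ such that the algorithm has not stopped before stage $k$. Let $V_j=W_j\cdots W_1$ be the product of the trained layers, with $V_0=I$. Write $V=V_{k-1}$ and $H_k(\xi)=H(V^\top\xi)$. Let $u=Vq/\|Vq\|$ be the direction of the long step, where $q$ is evaluated just before that step.

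Imagine that the short steps continue past $J_k$. After $t$ of them, let $U_t$ be the value of $W_k$, and put
$$
b_t=a/\rho_k,\qquad\xi_t=U_t^\top b_t,\qquad g_t=Vq(w)/\|Vq(w)\|.
$$
Then $w=\rho_kV^\top\xi_t$ and $U_0=I$. The update (1) becomes that of a two-layer network:
$$
b_{t+1}=b_t+s_tU_tg_t,\qquad U_{t+1}=U_t+\lambda s_tb_tg_t^\top,\qquad s_t=\frac{\delta}{\|U_tg_t\|}.\tag{2}
$$
Call $T\in\{0,\dots,N-1\}$ *live* if the loss exceeds $\varepsilon$ at $t=0,\dots,T$. The algorithm passes stage $k$ without stopping exactly when $J_k$ is live.

**Lemma 3 (Approximate conservation).** For every live $T$, the following hold.

(a) If $H_k(\xi)\le H_k(\xi_T)$, then $\langle g_T,\xi-\xi_T\rangle\ge-\delta$.

(b) We have $\|b_0-u\|\le2\delta$, $\|b_T\|^2\le1+O(\omega)$, and
$$
U_TU_T^\top=I+\lambda(b_Tb_T^\top-b_0b_0^\top)+E_T,\qquad\|E_T\|_*=O(\lambda\omega).
$$
In particular, all singular values of $U_T$ are $1+O(\lambda)$.

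(c) We have $U_T=I+O(1/M)$. For $t<T$, we have $s_t=\delta+O(\lambda\delta)$ and $\xi_{t+1}=\xi_t+\delta g_t+O(\lambda\delta)$.

We measure the movement of the output layer by $\Gamma(T)=\min_\pm\|b_T\pm u\|^2$. The next two lemmas show that this movement shrinks volume at little cost to the separators.

**Lemma 4 (Decrease of the determinant).** For every live $T$,
$$
\log|\det U_T|\le-\lambda^2\,\Gamma(T)/32+O(\lambda\omega).
$$

**Lemma 5 (Stability of separators).** If $T$ is live, $\|v\|=1$ and $V^\top v\in\mathcal C$, then
$$
\|U_T^{-\top}v\|^2\le1+O\big(\lambda^2\langle v,u\rangle^2+\lambda\omega\big).
$$

Lemma 3(b) alone would give $\lambda$ in place of $\lambda^2$ here, which would outweigh the gain in Lemma 4. The improvement holds because every gradient step is nonnegatively correlated with every separator.

It remains to show that $\langle v,u\rangle$ is usually small and that the output layer does move. Define
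$$
A_T=I+\delta\sum_{t<T}g_tg_t^\top,\qquad\zeta(T)=g_T^\top A_T^{-1}g_T\in(0,1].
$$
Let $\hat\xi(T)$ be a point that minimizes $H_k$ among $\xi_0,\dots,\xi_T$.

**Lemma 6 (Thin sublevel sets).**

(a) For live $T$, we have $\min_\pm\|\hat\xi(T)\pm u\|^2=O(\Gamma(T)+1/M)$.

(b) If $T$ is live, $\|\xi\|\le4$ and $H_k(\xi)\le H_k(\hat\xi(T))$, then
$$
\delta\sum_{t\le T}\langle g_t,\xi\rangle^2=O(1),\qquad\langle g_T,\xi\rangle^2=O(\zeta(T)).
$$

(c) We have $\delta\sum_{T\text{ live}}\zeta(T)\le2d\log(1+M^2)$.

When several stages are involved, we write $u_k$ for $u$, and $\Gamma_k,\zeta_k,\hat\xi_k,g^{(k)}$ for the values of $\Gamma(T),\zeta(T),\hat\xi(T),g_T$ at $T=J_k$. The next long step follows the last gradient, so
$$
u_{k+1}=W_kg^{(k)}/\|W_kg^{(k)}\|.\tag{3}
$$
By Lemma 6, this direction is typically almost orthogonal to all points with a smaller value of $H$. If the output layer never moved, we would obtain too many almost orthogonal vectors.

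**Lemma 7 (Movement of the output layer).** There is a universal $c_0>0$ such that $\sum_k(\Gamma_k+\zeta_k)\ge c_0$ over any $2d$ consecutive stages that the algorithm passes without stopping.

### 2.3 Generalization Error

**Corollary 1.1 (Test error).** Let $n\ge2$ samples be drawn independently from any distribution on $\{\pm1\}^d$, with labels $\operatorname{sign}\langle w^\circ,x\rangle$, where $\langle w^\circ,x\rangle\ne0$ on the cube. Take $\varepsilon=1/(2n)$. There are a depth $L=\widetilde O(d^9)$ and a value of $\rho$, depending only on $d$ and $n$, with the following property. For every $\beta\in(0,1)$, with probability at least $1-\beta-e^{-d}$, normalized GD stops within $\widetilde O(d^{18})$ steps with test error
$$
O\Big(\frac{d\log n+\log(1/\beta)}{n}\Big).
$$

A margin bound for a fixed kernel, such as the tangent kernel, cannot give this result. For every embedding of the cube into the unit ball of a Hilbert space, some halfspace has margin at most $2^{-d^{\Omega(1)}}$ (Buhrman, Vereshchagin and de Wolf 2007; Sherstov 2008). All corollaries are proved in Appendix C.

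### 2.4 Margin Maximization and Nonlinear Activations

In adversarial training with radius $r$, each gradient is evaluated at the worst perturbations of the inputs of norm at most $r$.

**Corollary 1.2 (Margin).** Let Assumption 1 hold and let $0\le r<\gamma$. Choose the schedule of Theorem 1 for radius $2R$, margin $\gamma-r$ and $\varepsilon=1/(2n)$. With the probability stated there, adversarial training with radius $r$ reaches $\min_i\langle w,z_i\rangle/\|w\|>r$ within $\widetilde O(d^{17})\log\frac{4R}{\gamma-r}$ steps.

Next, let $\sigma$ satisfy $\sigma(t)-\sigma(-t)=\kappa t$ for some $\kappa>0$. We allow any differentiable such $\sigma$, for example softplus or GELU, and also ReLU and leaky-ReLU with the convention $\sigma'(0)=\kappa/2$. Replace layer $k$ by the two-layer block
$$
h\mapsto\kappa^{-1}\big(\sigma(W_k^+h)-\sigma(W_k^-h)\big),
$$
initialized at $W_k^\pm=\pm I$.

**Corollary 1.3 (Nonlinear activations).** Add the samples $(-x_i,-y_i)$ to the data, and give both $W_k^\pm$ the step-size $2\eta_{t,k}$. Then the conclusion of Theorem 1 holds for this network.

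Here the network stays linear along the trajectory. The initialization is that of Balduzzi et al. (2017), and symmetric data were used in a similar way by Lyu et al. (2021).

### 2.5 Lower Bound without Hidden Layers

The speed-up cannot be credited to the schedule alone.

**Theorem 8 (Linear models).** For each $d\ge4$ there is a separable dataset of $2d-3$ points in $\mathbb R^d$, with $R/\gamma\le2^{2d^3}$, that has the following property. Let $L=0$, let $f$ be the exponential loss, and let $(\eta_t)$ be any random sequence of nonnegative step-sizes. Run (1) on the inputs $\tau x_i$. As $\tau\to\infty$, the probability that some iterate $t<2^{d-2}$ separates the data tends to zero.

The proof is in Appendix D. The schedule may depend on the dataset, but not on the scale $\tau$. By Theorem 1, one schedule for the deep network separates these datasets in $\widetilde O(d^{20})$ steps for every $\tau\ge1$, with high probability.

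## 3 Conclusions

Layer-wise normalized GD on a deep network fits separable data in a number of steps that is logarithmic in the inverse margin and polynomial in the dimension. Without hidden layers, no schedule does so uniformly over the scale of the data. It remains open whether one step-size shared by all layers suffices, what bounded depth can achieve, and how much numerical precision is needed.

## References

- Abbasi-Yadkori, Y.; Pál, D.; Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abbe, E.; Sandon, C. 2020. On the universality of deep learning. *NeurIPS*.
- Arora, S.; Cohen, N.; Hazan, E. 2018. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*.
- Balduzzi, D.; et al. 2017. The shattered gradients problem. *ICML*.
- Bengio, Y.; Lamblin, P.; Popovici, D.; Larochelle, H. 2007. Greedy layer-wise training of deep networks. *NeurIPS 19*.
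- Betke, U. 2004. Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem. *Discrete Comput. Geom.*
- Blumer, A.; Ehrenfeucht, A.; Haussler, D.; Warmuth, M. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Buhrman, H.; Vereshchagin, N.; de Wolf, R. 2007. On computation and communication with small bias. *CCC*.
- Crawshaw, M.; Liu, M. 2026. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471.
- Du, S.; Hu, W.; Lee, J. 2018. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Dunagan, J.; Vempala, S. 2008. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*
- Ji, Z.; Srebro, N.; Telgarsky, M. 2021. Fast margin maximization via dual acceleration. *ICML*.
- Ji, Z.; Telgarsky, M. 2021. Characterizing the implicit bias via a primal-dual analysis. *ALT*.
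- Kale, S.; Manupriya, P.; Marion, P.; Bach, F.; Raj, A. 2026. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946.
- Khachiyan, L. 1979. A polynomial algorithm in linear programming. *Dokl. Akad. Nauk SSSR*.
- Lyu, K.; Li, Z.; Wang, R.; Arora, S. 2021. Gradient descent on two-layer nets: margin maximization and simplicity bias. *NeurIPS*.
- Musat, A.-A.; Boumal, N. 2026. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748.
- Nacson, M. S.; et al. 2019. Convergence of gradient descent on separable data. *AISTATS*.
- Novikoff, A. 1962. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*.
- Peña, J.; Soheili, N. 2016. A deterministic rescaled perceptron algorithm. *Math. Program.*
- Sherstov, A. 2008. Halfspace matrices. *Comput. Complexity*.
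- Taheri, H.; Thrampoulidis, C. 2023. Fast convergence in learning two-layer neural networks with separable data. *AAAI*; arXiv:2305.13471.
- Tyurin, A. 2026. Gradient descent as a perceptron algorithm: understanding dynamics and implicit acceleration. *ICML*; arXiv:2512.11587.
- Watanabe, T.; Karakida, R.; Teramae, J. 2026. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.
- Zhang, R.; Wu, J.; Lin, L.; Bartlett, P. 2025. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105.

# Appendix

## A Proof of Theorem 1

Let $e_2,\dots,e_d$ be an orthonormal basis of the orthogonal complement of $w^\star$. Put $v_1=w^\star$ and $v_i=w^\star+(\gamma/R)e_i$ for $i\ge2$. These vectors lie in $\mathcal C$, have norm at most $2$, and satisfy $|\det(v_1,\dots,v_d)|=(\gamma/R)^{d-1}$. Define
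$$
\Psi_k=\log|\det V_k|+\sum_{i=1}^d\log\|V_k^{-\top}v_i\|.
$$
Hadamard's inequality gives $\Psi_k\ge\log|\det(v_1,\dots,v_d)|$, and $\Psi_0\le d\log2$. Hence
$$
\Psi_0-\Psi_k\le d\log(2R/\gamma).\tag{4}
$$

Let $v_{i,k}$ be the unit vector along $V_{k-1}^{-\top}v_i$. If the algorithm passes stage $k$ without stopping, put
$$
Z_k=\zeta_k+\sum_{i=1}^d\langle v_{i,k},g^{(k)}\rangle^2 .
$$
Otherwise put $Z_k=0$. Then $0\le Z_k\le2d$.

Given $J_1,\dots,J_{k-1}$, the sequence (2) is deterministic and $J_k$ is uniform. Since $H_k(v_{i,k})=0$, Lemma 6(b) applies to $v_{i,k}$ at the last live index. Together with Lemma 6(c) and $N\delta=M^2$, this gives
$$
\mathbb E[Z_k\mid J_1,\dots,J_{k-1}]=O(d\log M/M^2).\tag{5}
$$

Suppose that the algorithm passes all $L$ stages without stopping. By Lemmas 4 and 5,
$$
\begin{aligned}
\Psi_k-\Psi_{k-1}&=\log|\det W_k|+\sum_i\log\|W_k^{-\top}v_{i,k}\|\\
&\le\lambda^2\Big(-\frac{\Gamma_k}{32}+O\Big(\sum_i\langle v_{i,k},u_k\rangle^2+\frac d{M^2}\Big)\Big).
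\end{aligned}
$$
The inner sum is at most $d$ for $k=1$. For $k\ge2$ it is $O(Z_{k-1})$, because (3) gives
$$
\langle v_{i,k+1},u_{k+1}\rangle=\frac{\langle v_{i,k},g^{(k)}\rangle}{\|W_k^{-\top}v_{i,k}\|\,\|W_kg^{(k)}\|}.
$$
Lemma 7 gives $\sum_k\Gamma_k\ge c_0\lfloor L/(2d)\rfloor-\sum_kZ_k$. Summing over $k$ and using (4), we obtain
$$
\frac{c_0L}{128\,d}\le dM^6\log\frac{2R}\gamma+O\Big(d+\frac{Ld}{M^2}\Big)+O\Big(\sum_kZ_k\Big).
$$
By the choice of $L$ and $M$, the first two terms on the right are $O(L/(C_0d))$. So for large $C_0$, failure implies $\sum_kZ_k\ge c_1L/d$, where $c_1>0$ is universal and independent of $C_0$.

For large $C_0$, the right side of (5) is at most $c_1/(4d)$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
$$
\mathbb E\exp\Big(\frac1{2d}\sum_kZ_k\Big)\le\exp\Big(\frac{c_1L}{4d^2}\Big).
$$
By Markov's inequality, the probability of failure is at most $\exp(-c_1L/(4d^2))$. Each stage has at most $N$ steps, which completes the proof. ∎

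## B Proofs for Section 2.2

### B.1 Proof of Lemma 2

Write $m_i=\langle w,z_i\rangle$. It suffices to show that
$$
\langle q(w),w'\rangle\ge-H(w')\ \text{ for all }w',\qquad\langle q(w),w\rangle\le-H(w)+B.\tag{6}
$$

For the exponential loss, take $H(w)=\max_i(-m_i)_+$ and $p_i=e^{-m_i}/(n\bar F(w))$. The first inequality holds because $p$ is a probability vector. Its entropy is at most $\log n$, so
$$
\langle q(w),w\rangle=\sum_ip_i\log(1/p_i)-\log(n\bar F(w))\le-\log\bar F(w).
$$
The second inequality now follows from $\bar F(w)\ge\max\{\varepsilon,\max_ie^{-m_i}/n\}\ge(\varepsilon/n)e^{H(w)}$.

For the logistic loss, take $H(w)=\sum_i(-m_i)_+$. Put
$$
\pi_i=\frac1{1+e^{m_i}}=1-e^{-f(m_i)},\qquad\Pi=\min\Big\{1,\sum_i\pi_i\Big\},\qquad p_i=\frac{\pi_i}\Pi .
$$
Then $\pi_i\le p_i\le1$ and $\sum_ip_i\ge1$, and the first inequality in (6) follows. Some $f(m_i)$ exceeds $\varepsilon$, so $\Pi\ge1-e^{-\varepsilon}\ge\varepsilon/2$.

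If $m_i<0$, then $p_im_i\le\pi_im_i=m_i+|m_i|/(1+e^{|m_i|})\le m_i+1$. If $m_i\ge0$, then $p_im_i\le p_i\log(1/\pi_i)\le1+p_i\log(1/\Pi)$. Either $\Pi=1$ or $\sum_ip_i=1$, so summing over $i$ gives the second inequality. ∎

### B.2 Proof of Lemma 3

We use induction on the stage. By part (b) for the earlier stages, each trained layer has singular values at least $1/2$, and $\|a\|\le2\rho_{k-1}$ before the long step. The latter gives $\|b_0-u\|\le2\delta$.

(a) Lemma 2 gives $\|q\|\ge\langle q,w^\star\rangle\ge\gamma$, so $\|Vq\|\ge2^{1-k}\gamma$. Apply that lemma with $w=\rho_kV^\top\xi_T$ and $w'=\rho_kV^\top\xi$. Since $\rho\gamma\ge B$,
$$
\langle g_T,\xi-\xi_T\rangle\ge-\frac B{\rho_k\|Vq\|}\ge-2^{k-1}\delta^k\ge-\delta .
$$

(b) We use induction on $T$. Assume that, for $t<T$, we have $\|b_t\|\le2$ and the singular values of $U_t$ lie in $[1/2,2]$. Then these steps are well defined and $s_t\le2\delta$. Part (a) with $\xi=0$ gives $\langle b_t,U_tg_t\rangle=\langle\xi_t,g_t\rangle\le\delta$. Hence $\|b_{t+1}\|^2\le\|b_t\|^2+5\delta^2$, and so $\|b_T\|^2\le(1+2\delta)^2+5\omega$.

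By (2), step $t$ changes $U_tU_t^\top-\lambda b_tb_t^\top$ by exactly
$$
\lambda s_t^2\big(\lambda b_tb_t^\top-U_tg_tg_t^\top U_t^\top\big).
$$
This matrix has nuclear norm at most $2\lambda\delta^2$. Summing over $t$ proves the identity in (b). In particular $\|U_TU_T^\top-I\|\le10\lambda$, which closes the induction.

(c) By (2), $\|U_T-I\|\le4\lambda N\delta=4/M$. The other two claims follow from (b) and the identity
$$
\xi_{t+1}=\xi_t+s_tU_t^\top U_tg_t+\lambda s_t\big(\|b_t\|^2+s_t\langle\xi_t,g_t\rangle\big)g_t .\qquad∎
$$

### B.3 Proof of Lemma 4

Let $X=U_TU_T^\top-I$ and $b=b_T$. By Lemma 3(b), $X$ differs from $\lambda(bb^\top-uu^\top)$ by $O(\lambda\omega)$ in nuclear norm, and $\operatorname{tr}X\le O(\lambda\omega)$. Moreover,
$$
\|bb^\top-uu^\top\|_F^2=\tfrac12\|b-u\|^2\|b+u\|^2+\tfrac12\langle b-u,b+u\rangle^2\ge\tfrac12\Gamma(T),
$$
because $\max_\pm\|b\pm u\|\ge1$. Thus $\|X\|_F^2\ge\lambda^2\Gamma(T)/4-O(\lambda\omega)$.

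For $|x|\le1/2$ we have $\log(1+x)\le x-x^2/4$. Applying this to the eigenvalues of $X$ gives
$$
2\log|\det U_T|\le\operatorname{tr}X-\tfrac14\|X\|_F^2\le-\lambda^2\Gamma(T)/16+O(\lambda\omega).\qquad∎
$$

### B.4 Proof of Lemma 5

Since $V^\top v\in\mathcal C$, we have $\langle v,u\rangle\ge0$ and $\langle v,g_t\rangle\ge0$ for all $t\le T$. Put
$$
v'=U_T^{-\top}v,\qquad\alpha_t=\langle v',b_t\rangle,\qquad G_t=\sum_{j<t}s_jg_j,\qquad P=\langle v,G_T\rangle\ge0 .
$$
By Lemma 3, $\|v'\|\le2$ and $G_t=\xi_t-\xi_0+O(1/M)=O(1)$.

Let $D=|\alpha_0|+\sum_{t<T}|\alpha_{t+1}-\alpha_t|$. For any scalars or vectors $c_j$, summation by parts gives
$$
\Big\|\sum_{j=t}^{T-1}\alpha_j(c_{j+1}-c_j)\Big\|\le3D\max_j\|c_j\|.\tag{7}
$$
By (2) and (7),
$$
r_t:=v-U_t^\top v'=(U_T-U_t)^\top v'=\lambda\sum_{j=t}^{T-1}\alpha_j(G_{j+1}-G_j)=O(\lambda D).
$$
Also by (2),
$$
\alpha_{t+1}-\alpha_t=s_t\langle v,g_t\rangle-s_t\langle r_t,g_t\rangle.\tag{8}
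$$
The first term on the right is nonnegative. Summing absolute values therefore gives $D\le|\alpha_0|+P+O(D/M)$, so $D\le2(|\alpha_0|+P)=O(1)$.

The second terms in (8) cancel when summed. Exchanging the order of summation and using (7),
$$
\begin{aligned}
\sum_{t<T}s_t\langle r_t,g_t\rangle&=\lambda\sum_{j<T}\alpha_j\langle G_{j+1}-G_j,G_{j+1}\rangle\\
&=\frac\lambda2\sum_{j<T}\alpha_j\big(\|G_{j+1}\|^2-\|G_j\|^2+s_j^2\big)=O(\lambda D).
\end{aligned}
$$
Consequently,
$$
\alpha_T=\alpha_0+P+O\big(\lambda(|\alpha_0|+P)\big)\ge\alpha_0-O(\lambda|\alpha_0|).
$$
We also have $\alpha_0=\langle v-r_0,b_0\rangle=\langle v,u\rangle+O(\lambda)$. There are two cases.

- If $\alpha_0\ge0$, then $\alpha_0^2-\alpha_T^2\le O(\lambda\alpha_0^2)=O(\lambda\langle v,u\rangle^2+\lambda^3)$.
- If $\alpha_0<0$, then $\langle v,u\rangle\ge0$ forces $\alpha_0=O(\lambda)$, so $\alpha_0^2-\alpha_T^2\le O(\lambda^2)$.

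Finally, Lemma 3(b) gives
$$
1=\|U_T^\top v'\|^2=\|v'\|^2+\lambda(\alpha_T^2-\alpha_0^2)+O(\lambda\omega).
$$
Since $\lambda^2\le\omega$, the claim follows. ∎

### B.5 Proof of Lemma 6

Let $\|\xi\|\le4$, and suppose that $H_k(\xi)\le H_k(\xi_t)$ for $t_0\le t<T$. By Lemma 3(c),
$$
\|\xi_{t+1}-\xi\|^2=\|\xi_t-\xi\|^2-2\delta\langle g_t,\xi-\xi_t\rangle+O(\lambda\delta).
$$
By Lemma 3(a), the inner product is at least its absolute value minus $2\delta$. Summing over $t$ gives
$$
\|\xi_T-\xi\|^2+2\delta\sum_{t=t_0}^{T-1}|\langle g_t,\xi-\xi_t\rangle|\le\|\xi_{t_0}-\xi\|^2+O(1/M).\tag{9}
$$

(a) Taking $\xi=\xi_{t_0}=\hat\xi(T)$ in (9) gives $\|\xi_T-\hat\xi(T)\|^2=O(1/M)$. Lemma 3(c) gives $\xi_T=b_T+O(1/M)$. The claim follows from the triangle inequality.

(b) Apply (9) with $t_0=0$, once to $\xi$ and once to $0$. Adding the two bounds gives $\delta\sum_{t<T}|\langle g_t,\xi\rangle|=O(1)$. Since $|\langle g_t,\xi\rangle|\le4$, the first claim follows. It implies $\xi^\top A_T\xi=O(1)$, and the Cauchy–Schwarz inequality gives $\langle g_T,\xi\rangle^2\le\zeta(T)\,\xi^\top A_T\xi$.

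(c) For live $T$, we have $\det A_{T+1}=(1+\delta\zeta(T))\det A_T$ and $\|A_{T+1}\|\le1+M^2$. Take logarithms, sum over the live indices, and use $x\le2\log(1+x)$ on $[0,1]$. ∎

### B.6 Proof of Lemma 7

All indices below lie in the given block of $2d$ stages. Suppose that $\sum_k(\Gamma_k+\zeta_k)<c_0$, where $c_0$ is a small universal constant. Define
$$
w^k=V_{k-1}^\top\hat\xi_k,\qquad\langle w,w'\rangle_k=\langle V_{k-1}^{-\top}w,V_{k-1}^{-\top}w'\rangle .
$$
A product of at most $2d$ trained layers has singular values $1+O(d\lambda)$, and $\|\hat\xi_k\|\le2$. Hence $\|V_{k-1}^{-\top}w^i\|\le4$ for all $i$ and $k$. For the same reason, $\langle w^i,w^j\rangle_k$ varies by $O(d\lambda)=O(1/M)$ as $k$ ranges over the block.

Let $K$ be the Gram matrix of the vectors $w^i$ in the first of these inner products. By Lemma 6(a), its diagonal entries lie in $[0.9,1.1]$.

Suppose that $H(w^i)\le H(w^k)$. Then Lemma 6(b) applies in stage $k$ to $\xi=V_{k-1}^{-\top}w^i$. By (3),
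$$
\langle u_{k+1},V_k^{-\top}w^i\rangle^2=\frac{\langle g^{(k)},\xi\rangle^2}{\|W_kg^{(k)}\|^2}=O(\zeta_k).
$$
Lemma 6(a) lets us replace $u_{k+1}$ by $\hat\xi_{k+1}$. We conclude that
$$
H(w^i)\le H(w^k)\quad\Longrightarrow\quad K_{k+1,i}^2=O(\zeta_k+\Gamma_{k+1}+1/M).\tag{10}
$$

For $i=k+1$, the conclusion of (10) contradicts $K_{k+1,k+1}\ge0.9$. Thus $H(w^{k+1})>H(w^k)$ throughout the block, and (10) applies whenever $i\le k$. Summing over the entries of $K$ gives
$$
\|K\|_F^2\le2d\,\big(1.21+O(c_0+d/M)\big).
$$
Since $K$ has rank at most $d$, we have $(1.8d)^2\le(\operatorname{tr}K)^2\le d\|K\|_F^2$. Therefore $3.24\le2.42+O(c_0+d/M)$, which is false for small $c_0$ and large $C_0$. ∎

## C Proofs for Sections 2.3 and 2.4

### C.1 Proof of Corollary 1.1

Write $y(x)$ for the label of $x$. The polyhedron $\{w:y(x)\langle w,x\rangle\ge1\text{ for all }x\in\{\pm1\}^d\}$ is nonempty and contains no line, so it has a vertex. This vertex solves a nonsingular $d\times d$ system with entries $\pm1$. By Cramer's rule and Hadamard's inequality, its coordinates are at most $d^{d/2}$ in absolute value.

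Thus every sample satisfies Assumption 1 with $R=\sqrt d$ and $\gamma=d^{-(d+1)/2}$. Theorem 1 gives the stated depth and number of steps, with failure probability at most $e^{-d}$. Since $F\le1/(2n)<f(0)/n$, the final halfspace classifies every sample correctly. Homogeneous halfspaces have VC dimension $d$. So with probability $1-\beta$, every halfspace consistent with the sample has the stated test error (Blumer et al. 1989). ∎

### C.2 Proof of Corollary 1.2

The worst perturbation replaces $z_i$ by $z_i(w)=z_i-rw/\|w\|$, and we set $z_i(0)=z_i$. These vectors have norm at most $2R$ and margin at least $\gamma-r$ along $w^\star$.

Put $m_i(w)=\langle w,z_i\rangle-r\|w\|$. This function is positively homogeneous, and $\langle w',z_i(w)\rangle\ge m_i(w')$ with equality at $w'=w$. The proof of Lemma 2 therefore applies with these margins, with $q(w)=\sum_ip_iz_i(w)$, and with $\mathcal C=\{w:m_i(w)\ge0\text{ for all }i\}$. Every $q(w)$ is nonnegatively correlated with every point of $\mathcal C$, so the rest of the proof of Theorem 1 is unchanged. At termination, all $m_i(w)$ are positive. ∎

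### C.3 Proof of Corollary 1.3

Suppose that $W_k^\pm=\pm W_k$ for all $k$. Since $\sigma'(t)+\sigma'(-t)=\kappa$, block $k$ computes $h\mapsto W_kh$ and has Jacobian $W_k$. The loss and $\nabla_aF$ thus agree with those of the linear network.

Let $h$ be the input of block $k$ on the sample $(x,y)$, and let $\nu=(W_L\cdots W_{k+1})^\top a$. This sample and its mirror image together contribute
$$
\pm\frac{f'(y\Phi)\,y}{2n\kappa}\operatorname{diag}\big(\sigma'(W_kh)+\sigma'(-W_kh)\big)\nu h^\top=\pm\frac{f'(y\Phi)\,y}{2n}\,\nu h^\top
$$
to $\nabla_{W_k^\pm}F$. So $\nabla_{W_k^\pm}F$ is $\pm\frac12$ times the corresponding gradient of the linear network. By induction, $W_k^\pm=\pm W_k$ at every step, where $W_k$ follows (1). ∎

## D Proof of Theorem 8

**The dataset.** Let $k=d-2$ and $\mu=2^{-d^2}$. Let $e_0,\dots,e_{k+1}$ be the standard basis, and put $h_j=e_1+\dots+e_j$. All labels are $+1$. The points of *level* $j\in[k]$ and the point of level $k+1$ are
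$$
\mu^{2j}(\pm h_j+\mu e_0)\qquad\text{and}\qquad\mu^{2k+2}(h_{k+1}-e_0).
$$
Their norms are at most $1$, and the direction $e_0+2e_{k+1}$ has margin at least $\mu^{2k+2}/3$. Thus $R/\gamma\le2^{2d^3}$.

**The limit $\tau\to\infty$.** Fix a realization of $(\eta_t)$. The iterates satisfy $a_{t+1}=a_t+\eta_tq_t/\|q_t\|$, where $q_t$ is the average of the $z_i$ with weights proportional to $\exp(-\tau\langle a_t,z_i\rangle)$. Define $w_t$ by the same recursion from $w_0=0$, with uniform weights on $I_t=\arg\min_i\langle w_t,z_i\rangle$.

For each $t$, the difference $a_t-w_t$ is exponentially small in $\tau$. Indeed, if this holds at time $t$, then the two sets of weights are exponentially close. Since $\|q_t\|\ge\gamma$, it then holds at time $t+1$.

If $w_T=0$, then all earlier step-sizes vanish, because every nonzero step increases $\langle w_t,w^\star\rangle$. In that case $a_T=0$ as well. We show below that if $T<2^k$ and $w_T\neq0$, then $w_T$ has a strictly negative margin on some point. It follows that, for large $\tau$, no $a_T$ with $T<2^k$ separates the data. Bounded convergence then proves the theorem.

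**A priori bounds.** Suppose instead that $T<2^k$, that $w_T\ne0$, and that all margins of $w_T$ are nonnegative. Step $t$ adds $m_t\sum_{i\in I_t}z_i$ for some $m_t\ge0$. Its *level* $j(t)$ is the smallest level present in $I_t$, and its *mass* is $m_t\mu^{2j(t)}$. Among the steps $t<T$, let $A$ be the total mass of those of level at most $k$, and let $Y$ be the total mass of those of level $k+1$.

Write $w^{(j)}$ for coordinate $j$. Both $w_t^{(k+1)}$ and $w_t^{(0)}+w_t^{(k+1)}$ are nondecreasing in $t$. At time $T$ they are at least $Y$ and $\mu A$, respectively. The constraints of levels $k$ and $k+1$ give $0\le w_T^{(0)}\le2w_T^{(k+1)}$. Since $A+Y>0$, it follows that $w_T^{(k+1)}>0$, and we rescale the trajectory so that $w_T^{(k+1)}=1$. Then, for all $t\le T$,
$$
A\le3/\mu,\qquad|w_t^{(0)}|\le3,\qquad\max_j|w_t^{(j)}|\le3A+Y\le10/\mu .
$$

In step $t$, the points of level $j(t)$ change coordinates $1,\dots,j(t)$ by a common amount $\Delta_t$ and do not change later coordinates. The points of higher level change each coordinate by at most $3\mu^2A\le9\mu$ in total over all steps. In particular, $Y\ge1-9\mu\ge1/2$.

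Fix $j\in[k]$, and suppose that $t=T$ or $j(t)>j$. Then all margins of $w_t$ are at least $-\mu^{2j+2}\cdot10d/\mu$. For $i\le j$, the two points of level $i$ give $|\langle w_t,h_i\rangle|\le3\mu+10d\mu\le11d\mu$. Since $e_j=h_j-h_{j-1}$ with $h_0=0$,
$$
|w_t^{(j)}|\le22d\mu\qquad\text{whenever }t=T\text{ or }j(t)>j.\tag{11}
$$

**Doubling.** Put $\theta_j=2^{-(k+1)(k+2-j)}$, and call step $t$ *large* if $|\Delta_t|\ge\theta_{j(t)}$. Since $Y\ge1/2$ and $T<2^k$, there is a large step of level $k+1$.

Let $t$ be a large step of level greater than $j$. Let $t'$ be the next step of level greater than $j$, or $t'=T$ if there is none. Step $t$ has $|\Delta_t|\ge\theta_{j+1}$, yet (11) holds at both $t$ and $t'$. Therefore the steps $s$ of level $j$ between $t$ and $t'$ satisfy
$$
\sum_s|\Delta_s|\ge\theta_{j+1}-44d\mu-9\mu\ge\theta_{j+1}/2 .
$$
The last inequality holds because $94d\,2^{-d^2}\le2^{-k(k+1)}=\theta_2$ for $d\ge4$. There are fewer than $2^k$ such steps, so one of them is large.

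Distinct steps $t$ give disjoint intervals $(t,t')$. Hence there are at least twice as many large steps of level at least $j$ as of level at least $j+1$. This yields at least $2^k$ steps, contradicting $T<2^k$. ∎
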